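\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\n}{\overline}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\too}{\rightsquigarrow}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\ex}{ex}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{The contradictory component of subcritical random 2-SAT\\ by the first moment method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

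\begin{abstract}
Consider a uniformly random 2-SAT formula with $n$ variables and
$m=n(1+\mu n^{-1/3})$ clauses, where $\mu\to-\infty$ and $|\mu|\leq n^{1/12}$.
A theorem of Dovgal states that, for fixed $r$, its contradictory component has
excess $r$ with probability $C_r|\mu|^{-3r}(1+O(|\mu|^{-3}))$, where $C_r$ is a
weighted number of cubic kernels, and that the kernel is cubic with probability
$1-O(n^{-1/3})$. We give a short self-contained proof using a longest path,
union bounds and geometric series. It extends to $|\mu|=o(n^{1/3})$, with an
additional relative error $O(|\mu|n^{-1/3})$. The bound $O(n^{-1/3})$ must be
read without conditioning: given that the excess is a fixed $r\geq1$, we show
that a non-cubic kernel has probability of order $|\mu|n^{-1/3}$.

\noindent\textbf{keywords.} 2-SAT, phase transition, contradictory component,
kernels, excess, first moment method
\end{abstract}

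\section{Introduction}

\subsection{Phase transitions}

Many sparse random structures change abruptly when their density crosses a
critical value. Just below this value, the first signs of the change are rare
substructures of a few simple shapes. In a random graph they are the components
with more edges than vertices, which Janson, Knuth, \L{}uczak and
Pittel~\cite{JKLP} described through their excess and their cubic kernels. The
strong components of random digraphs go through a similar
transition~\cite{LS,Cou}.

For a random 2-SAT formula with $n$ variables and $m$ clauses, the
satisfiability threshold is at $m=n$~\cite{CR,Goe}, and the transition window is
$m=n(1+\mu n^{-1/3})$ with $\mu$ bounded~\cite{BBCKW}. Below the window,
Kim~\cite{Kim} proved, for independently chosen clauses, that
\[
 \PP(F\text{ is unsatisfiable})=\frac{1+o(1)}{16|\mu|^3}
 \qquad\text{as }\mu\to-\infty,\quad |\mu|=o(n^{1/3}).
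\]
Dovgal~\cite[Theorem 1]{Dov} described the part of the formula responsible for
this event, its \emph{contradictory component} $\CC(F)$. For every fixed $r$,
\[
 \PP(\CC(F)\text{ has excess }r)=C_r|\mu|^{-3r}\bigl(1+O(|\mu|^{-3})\bigr)
 \qquad\text{as }\mu\to-\infty,\quad |\mu|\leq n^{1/12},
\]
where $C_r$ is a weighted number of cubic kernels, and the kernel of $\CC(F)$ is
cubic with probability $1-O(n^{-1/3})$. Satisfiable formulae were later
enumerated exactly in~\cite{DPR}. For bounded $\mu$, Ravelomanana~\cite{Rav} has
recently determined the limiting probability of satisfiability and the limiting
laws of the kernels, using exact enumeration and Airy asymptotics.

The argument of~\cite{Dov} encodes a formula by a digraph, decomposes the whole
digraph with generating functions, applies a saddle point lemma
from~\cite{JKLP}, and removes unwanted configurations by several rounds of
inclusion-exclusion. We give a proof that needs none of these steps. Suppose
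that $F$ contains a given contradictory formula $H$. Then either $\CC(F)=H$, or
$F$ contains one more path of a special form, which we call a \emph{handle}. A
union bound shows that handles are unlikely. So $\PP(\CC(F)=H)$ is close to
$\PP(H\subseteq F)$, and the sum over $H$ is a product of geometric series.

The ingredients have well-known sources. A handle is a relative version of the
\emph{bicycle} of Chv\'atal and Reed~\cite{CR}, and we find it by their maximal
path argument. It also resembles the ears used to count strong digraphs
in~\cite{Cou}. Scott and Sorkin~\cite{SS} showed, for subformulae of bounded size
in $k$-SAT with $k\geq3$, that the first moment is sharp because overlapping
obstructions have larger excess. Counting by subdivisions of kernels goes back
to Wright~\cite{Wri} and to~\cite{JKLP}, and kernels of formulae appear
in~\cite{Kim}. Our contribution is to apply the bicycle bound relative to an
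arbitrary $H$ (Lemma~\ref{lem:local}), which gives all excesses at once, with
the required error term.

\subsection{Definitions}

The variables $x_1,\dots,x_n$ give $2n$ \emph{literals} $x_i,\n x_i$. Literals
are \emph{strictly distinct} if their variables are different. A \emph{clause}
is a disjunction of two strictly distinct literals, so there are $N=2n(n-1)$
clauses. A \emph{formula} is a set of clauses, and its variables are those that
occur in it. Throughout, $F$ is uniformly random among the formulae with $m$
clauses.

The \emph{degree} of a variable is its number of occurrences, with either sign.
The \emph{excess} $\ex H$ of a formula $H$ is its number of clauses minus its
number of variables. Connectedness refers to the multigraph whose vertices are
the variables and whose edges are the clauses.

\begin{definition}[Contradictory component]
In the \emph{implication digraph} of a formula, a clause $(a\lor b)$ gives two
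complementary edges $\n a\to b$ and $\n b\to a$. We write $a\too b$ if there is
a directed path from $a$ to $b$. A variable $x$ is \emph{contradictory} if
$x\too\n x\too x$. A formula, possibly empty, is \emph{contradictory} if all its
variables are contradictory in it. The \emph{contradictory component} $\CC(F)$
consists of the clauses of $F$ both of whose variables are contradictory.
\end{definition}

If $z$ lies on a closed walk through $x$ and $\n x$, then $z\too x\too z$, and
complementary edges give $\n z\too\n x\too\n z$. Hence all variables on this
walk are contradictory, and the walk lies in $\CC(F)$. It follows that $\CC(F)$
is a contradictory formula containing every contradictory subformula of $F$.
It is empty exactly when $F$ is satisfiable~\cite{APT}.

\begin{definition}[Kernels and subdivisions]
A \emph{kernel} is a finite multiset of clauses in which every variable has
degree at least $3$. Here clauses $(a\lor a)$ and $(a\lor\n a)$ are also
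allowed. Excess and contradictory kernels are defined as for formulae. A kernel,
possibly empty, is \emph{cubic} if all degrees equal $3$. A \emph{subdivision}
is obtained by replacing each clause $(a\lor b)$ by a chain
\begin{equation}\label{eq:chain}
 (a\lor y_1)(\n y_1\lor y_2)\cdots(\n y_\ell\lor b),
 \qquad\text{that is,}\qquad \n a\to y_1\to\dots\to y_\ell\to b,
\end{equation}
with $\ell\geq0$ new variables, and then renaming variables, possibly with
changes of sign.
\end{definition}

An \emph{isomorphism} of kernels renames the variables, possibly with changes of
sign, and matches the occurrences of literals accordingly, taking clauses to
clauses. Thus exchanging two equal clauses, or the two positions of $(a\lor a)$,
is a nontrivial element of the automorphism group $\Aut M$.

\subsection{Structure of the paper}

Section~\ref{sec:structure} contains two deterministic lemmas, on kernels and on
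handles. Section~\ref{sec:moment} finds the probability of a prescribed
component, and then of a prescribed kernel. In Section~\ref{sec:asymptotics} we
sum over kernels to obtain Dovgal's theorem (Theorem~\ref{thm:main}). Kim's
estimate for the uniform model (Corollary~\ref{cor:kim}) and the limit law of
the number of contradictory variables (Theorem~\ref{thm:gamma}) follow in a few
lines. Section~\ref{sec:conclusion} discusses the limits of the method.

\section{Kernels and handles in implication digraphs}\label{sec:structure}

\subsection{Classifying contradictory formulae by their kernels}

A kernel with $v$ variables and $s$ clauses has $2s\geq3v$. In terms of its
excess $r=s-v$, this says
\begin{equation}\label{eq:size}
 v\leq2r,\qquad s\leq3r,\qquad\text{with equality exactly for cubic kernels.}
\end{equation}
So there are finitely many kernels of each excess up to isomorphism, and a
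nonempty kernel has $r\geq1$. Subdividing does not change the excess.

\begin{lemma}\label{lem:kernel}
Suppose that every variable of a formula $H$ occurs with both signs, and that
every connected component of $H$ has a variable of degree at least $3$. Then $H$
is a subdivision of a kernel, unique up to isomorphism. Every contradictory
formula satisfies these hypotheses, and a subdivision is contradictory if and
only if its kernel is.
\end{lemma}

\begin{proof}
A variable of degree $2$ occurs once with each sign. So the clauses of $H$ split
uniquely into chains~\eqref{eq:chain} whose inner variables have degree $2$ and
whose ends have degree at least $3$. Replacing each chain by $(a\lor b)$ gives
the kernel.

A contradictory variable occurs with both signs. A component with all degrees
equal to $2$ would give a directed cycle of strictly distinct literals and its
disjoint complement, and would contain no contradictory variable.

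Finally, subdividing does not change the relation $\too$ between old literals.
If the kernel is contradictory, each new literal in~\eqref{eq:chain} satisfies
$y_i\too b\too\n b\too\n y_i\too a\too\n a\too y_i$.
\end{proof}

We write $\KK(F)$ for the kernel of $\CC(F)$.

\subsection{Handles}

\begin{definition}
A \emph{handle} of length $\ell\geq0$ for a formula $H$ is a walk
$y_0\to y_1\to\dots\to y_{\ell+1}$ such that:
\begin{enumerate}
\item $y_1,\dots,y_\ell$ are strictly distinct, and their variables do not occur
in $H$;
\item the variables of $y_0$ and $y_{\ell+1}$ occur in $H$ or among those of
$y_1,\dots,y_\ell$;
\item the $\ell+1$ clauses $(\n y_i\lor y_{i+1})$ are distinct and do not belong
to $H$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:handle}
If $C$ is contradictory and $H\subsetneq C$, then $C$ contains a handle for $H$.
\end{lemma}

\begin{proof}
If all variables of $C$ occur in $H$, any clause of $C\setminus H$ is a handle
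of length $0$. Otherwise, take a longest path $y_1\to\dots\to y_\ell$ in $C$
satisfying condition~1. Every literal of $C$ has an outgoing and an incoming
edge, so there is an edge $y_\ell\to y_{\ell+1}$.

We may assume that $y_{\ell+1}\neq y_1$. Indeed, suppose that the path closes
into a cycle. Since $y_1\too\n y_1$ and $\n y_1$ is not on the cycle, some edge
leaves the cycle. Renumber the cycle so that this edge starts at $y_\ell$, and
take it as $y_\ell\to y_{\ell+1}$.

Now choose any edge $y_0\to y_1$. Condition~2 holds because the path is longest.
Each of the $\ell+1$ clauses has a variable outside $H$, so none belongs to $H$.
The inner clauses are distinct and contain neither $y_1$ nor $\n y_\ell$. The
first clause contains $y_1$, and the last contains $\n y_\ell$ but not $y_1$.
This proves condition~3.
\end{proof}

\section{First moment estimates}\label{sec:moment}

From now on $m=n(1+\mu n^{-1/3})$, with $\mu\to-\infty$ and $|\mu|=o(n^{1/3})$.
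Put
\[
 p=\frac mN,\qquad \lambda=2np=\frac m{n-1},\qquad \eps=1-\lambda,\qquad
 \delta=\frac1{n\eps^3}.
\]
We have $\eps=(|\mu|n^{2/3}-1)/(n-1)$ and
$n^{-1}\leq|\mu|^{-1}n^{-2/3}\leq|\mu|^{-3}$, so
\begin{equation}\label{eq:param}
 \eps=|\mu|n^{-1/3}\bigl(1+O(|\mu|^{-3})\bigr),\qquad
 \delta=|\mu|^{-3}\bigl(1+O(|\mu|^{-3})\bigr).
\end{equation}
Both tend to $0$. We take $n$ large enough that $0<\eps,\delta<1$ and
$m\geq n/2$, and we note that $1/n\leq\delta\eps^2$. Implied constants may
depend on the excess $r$.

We use only one property of the random formula. If $H$ has $k$ clauses, then
$\PP(H\subseteq F)=\prod_{i<k}\frac{m-i}{N-i}$, and so
\begin{equation}\label{eq:contain}
 p^k\,(1-k^2/m)\leq\PP(H\subseteq F)\leq p^k .
\end{equation}
The series that we need are
\begin{equation}\label{eq:series}
 \sum_{j\geq0}\lambda^j=\frac1\eps,\qquad
 \sum_{j\geq0}(j+1)^2\lambda^j=\frac{1+\lambda}{\eps^3}\leq\frac2{\eps^3}.
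\end{equation}

\subsection{The probability of a prescribed component}

\begin{lemma}\label{lem:local}
For every contradictory formula $H$ with $k\geq0$ clauses,
\[
 p^k\bigl(1-8\delta(1+\eps^2k^2)\bigr)\leq\PP(\CC(F)=H)\leq p^k .
\]
\end{lemma}

\begin{proof}
The upper bound follows from~\eqref{eq:contain}. If $H\subseteq F$, then
$H\subseteq\CC(F)$. By Lemma~\ref{lem:handle}, either $\CC(F)=H$ or $F$ contains
a handle for $H$. Since $H$ has at most $k$ variables, it has at most
$(2n)^\ell(2k+2\ell)^2$ handles of length $\ell$. Each of them forms with $H$ a
set of $k+\ell+1$ clauses. Therefore
\[
 \PP\bigl(H\subseteq F,\ \CC(F)\neq H\bigr)
 \leq\sum_{\ell\geq0}(2n)^\ell(2k+2\ell)^2p^{k+\ell+1}
 \leq p^k\,\frac4n\sum_{\ell\geq0}(k^2+\ell^2)\lambda^\ell
 \leq p^k\,\delta\,(4\eps^2k^2+8).
\]
Subtract this from the lower bound in~\eqref{eq:contain}, and use
$k^2/m\leq2\delta\eps^2k^2$.
\end{proof}

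\subsection{The probability of a prescribed kernel}

\begin{lemma}\label{lem:count}
Let $M$ be a fixed kernel with $s$ clauses and excess $r$, and put
\[
 w(M)=\frac1{|\Aut M|\,(2n)^r\eps^s}
     =\frac{\delta^r\eps^{3r-s}}{2^r\,|\Aut M|}.
\]
The probability that $F$ contains a subdivision of $M$ is at most $w(M)$. If $M$
is contradictory, then
\[
 \PP(\KK(F)\cong M)=w(M)\bigl(1+O(\eps+\delta)\bigr).
\]
\end{lemma}

\begin{proof}
Number the clauses of $M$ and order the two positions in each. A
\emph{placement} of $M$ is made in two steps. First choose
$\boldsymbol\ell=(\ell_1,\dots,\ell_s)$ and subdivide the $i$th clause with
$\ell_i\geq0$ new variables. This gives $k=s+\sum_i\ell_i$ clauses on $t=k-r$
variables. Then substitute strictly distinct literals of $x_1,\dots,x_n$ for
these $t$ variables. For given $\boldsymbol\ell$, the number of placements is
$2^tn(n-1)\cdots(n-t+1)$, which lies between $(2n)^t(1-\delta\eps^2k^2)$ and
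$(2n)^t$.

Every formula $H$ that is a subdivision of $M$ comes from exactly $|\Aut M|$
placements. Indeed, such a placement is the same thing as an isomorphism from
$M$ to the kernel of $H$: it specifies the images of the variables of $M$ and,
for each clause, which chain of $H$ to read and from which end. Since
$(2n)^tp^k=(2n)^{-r}\lambda^k$, the expected number of subdivisions of $M$ in
$F$ is at most
\begin{equation}\label{eq:upper}
 \frac1{|\Aut M|\,(2n)^r}\sum_{\ell_1,\dots,\ell_s\geq0}\lambda^k
 =\lambda^s\,w(M)\leq w(M).
\end{equation}
This proves the first assertion, and the upper bound in the second.

For the lower bound, keep only the placements with all $\ell_i\geq1$. Then every
clause joins two different variables and contains a literal that occurs nowhere
else. So the result is a formula, and it is contradictory by
Lemma~\ref{lem:kernel}. Multiply the number of placements by the probability in
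Lemma~\ref{lem:local}. As $AB\geq A+B-1$ for $A,B\in[0,1]$, the relative errors
add, and
\[
 \PP(\KK(F)\cong M)\geq\frac1{|\Aut M|\,(2n)^r}
 \sum_{\ell_1,\dots,\ell_s\geq1}\lambda^k\bigl(1-9\delta(1+\eps^2k^2)\bigr).
\]
In this sum $\sum\lambda^k=\lambda^{2s}\eps^{-s}$. Moreover
$k^2\leq s\sum_i(\ell_i+1)^2$, so~\eqref{eq:series} gives
$\sum\lambda^kk^2\leq2s^2\eps^{-s-2}$. Hence
\[
 \PP(\KK(F)\cong M)\geq w(M)\bigl(1-2s\eps-9(1+2s^2)\delta\bigr).\qedhere
\]
\end{proof}

\subsection{Compensation factors}

It remains to translate $|\Aut M|$ into the notation of~\cite{Dov}. A cubic
contradictory kernel of excess $r$ is \emph{labelled} if its variables are
$x_1,\dots,x_{2r}$, with signs chosen so that each $x_i$ occurs twice and each
$\n x_i$ once. Its \emph{compensation factor} is $\varkappa(M)=2^{-j}$, where
$j$ is the number of clauses $(a\lor a)$ plus the number of pairs of equal
clauses. Thus $1/\varkappa(M)$ counts the automorphisms that fix every literal.

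In the implication digraph, this is a factor $1/2!!$ for each double edge, as
in~\cite[Section 3.3]{Dov}. We have made two conventions explicit: a double edge
and its complement are counted once, and a labelling involves no choice of
signs.

To specify a labelled kernel $M'$ together with an isomorphism $M\to M'$, we
number the variables of $M$ in one of $(2r)!$ ways, which determines $M'$, and
match the occurrences in one of $1/\varkappa(M)$ ways. So $M$ has
$(2r)!/(\varkappa(M)|\Aut M|)$ labelled copies, and
\begin{equation}\label{eq:Cr}
 C_r:=\sum_{M\text{ labelled}}\frac{2^{-r}\varkappa(M)}{(2r)!}
 =\sum_{M\text{ up to isomorphism}}\frac1{2^r\,|\Aut M|},
\end{equation}
where both sums run over the cubic contradictory kernels of excess $r$.

\begin{example}\label{ex:one}
Let $r=1$. A labelled kernel in~\eqref{eq:Cr} is unsatisfiable, so it contains
$(\n x_1\lor\n x_2)$, since otherwise $x_1=x_2=1$ would satisfy it. The other
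two clauses cannot both be $(x_1\lor x_2)$, since $x_1=1$, $x_2=0$ would then
satisfy it. This leaves
\[
 D=(x_1\lor x_1)(\n x_1\lor\n x_2)(x_2\lor x_2),
\]
which is contradictory and has $\varkappa(D)=1/4$. Thus $C_1=1/16$. Disjoint
unions of copies of $D$ show that $C_r>0$ for all $r$, and the empty kernel
gives $C_0=1$.
\end{example}

\section{Summing over kernels}\label{sec:asymptotics}

\subsection{The excess and the kernel of the contradictory component}

\begin{theorem}\label{thm:main}
Let $m=n(1+\mu n^{-1/3})$, where $\mu\to-\infty$ and $|\mu|=o(n^{1/3})$. Fix
$r\geq0$, and let $C_r$ be given by~\eqref{eq:Cr}. Then
\begin{align}
 \PP(\ex\CC(F)=r)
   &=C_r|\mu|^{-3r}\bigl(1+O(|\mu|^{-3}+|\mu|n^{-1/3})\bigr),\label{eq:a}\\
 \PP(\ex\CC(F)=r\text{ and }\KK(F)\text{ is not cubic})
   &=O(|\mu|^{1-3r}n^{-1/3}),\label{eq:b}\\
 \PP(\KK(F)\text{ is not cubic})
   &=O(|\mu|^{-2}n^{-1/3}).\label{eq:c}
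\end{align}
In particular, the kernel is cubic with probability $1-O(n^{-1/3})$. If
$|\mu|\leq n^{1/12}$, the relative error in~\eqref{eq:a} is $O(|\mu|^{-3})$.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:count} over the finitely many contradictory kernels of excess
$r$. By~\eqref{eq:size} and~\eqref{eq:Cr}, the cubic ones have $s=3r$ and
contribute $C_r\delta^r(1+O(\eps+\delta))$. The others have $s\leq3r-1$ and
contribute $O(\eps\delta^r)$. With~\eqref{eq:param} and $C_r>0$, this
gives~\eqref{eq:a} and~\eqref{eq:b}. The condition $|\mu|\leq n^{1/12}$ is
equivalent to $|\mu|n^{-1/3}\leq|\mu|^{-3}$.

For~\eqref{eq:c}, where the excess is not fixed, suppose that a variable $x$ has
degree at least $4$ in $\CC(F)$. Pick four clauses of $\CC(F)$ in which it
occurs, with both signs represented, and mark $x$ as visited. Take these clauses
in turn. Read each as an edge leaving $x$ or $\n x$, and continue along edges of
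$\CC(F)$, marking variables, until the walk first reaches a variable already
visited. Let $G$ consist of the clauses on the four walks.

Each walk adds at most one more clause than it adds variables, so
$\ex G\leq-1+4=3$. Also $G$ is connected, all its variables occur with both
signs, and $x$ has degree at least $4$ in it. By Lemma~\ref{lem:kernel}, $G$ is
a subdivision of a non-cubic kernel $M$ of excess $1$, $2$ or $3$. There are
finitely many such $M$, and each has $w(M)\leq\eps\delta$. The first assertion
of Lemma~\ref{lem:count} now gives~\eqref{eq:c}.
\end{proof}

\begin{remark}\label{rem:conditional}
The statement in~\cite{Dov} does not say whether the probability
$1-O(n^{-1/3})$ is conditional on the excess. The unconditional statement is
proved above, and the conditional one is false. Indeed, the union of
$(x\lor x)(\n x\lor\n x)$ with $r-1$ disjoint copies of $D$ is a contradictory
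kernel of excess $r$ with $3r-1$ clauses. By Lemma~\ref{lem:count}, it is the
kernel of $\CC(F)$ with probability of order $\eps\delta^r$. Together
with~\eqref{eq:a} and~\eqref{eq:b}, this shows that for every fixed $r\geq1$,
\[
 \PP\bigl(\KK(F)\text{ is not cubic}\bigm|\ex\CC(F)=r\bigr)
 =\Theta(|\mu|n^{-1/3}).
\]
This tends to $0$, but it is not $O(n^{-1/3})$.
\end{remark}

The same lemmas give Kim's estimate~\cite{Kim} in the uniform model, with an
error term.

\begin{corollary}\label{cor:kim}
If $\mu\to-\infty$ and $|\mu|=o(n^{1/3})$, then
\[
 \PP(F\text{ is unsatisfiable})
 =\frac1{16|\mu|^3}\bigl(1+O(|\mu|^{-3}+|\mu|n^{-1/3})\bigr).
\]
\end{corollary}

\begin{proof}
By~\eqref{eq:a} and Example~\ref{ex:one}, it suffices to show that
$\PP(\ex\CC(F)\geq2)=O(\delta^2)$. Adding a handle raises the excess by exactly
one. So if $\ex\CC(F)\geq2$, we can apply Lemma~\ref{lem:handle} twice, starting
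from the empty formula, and obtain a subformula of excess $2$. Its variables
occur with both signs. Each of its components has positive excess, and hence a
variable of degree at least $3$. It is therefore a subdivision of a kernel of
excess $2$, and Lemma~\ref{lem:count} applies.
\end{proof}

\subsection{The size of the contradictory component}

The limit law of~\cite[Theorem 2]{Dov} can be read off the same sum. As in the
young giant component of a random graph~\cite{DKLP}, the chains have nearly
independent geometric lengths.

\begin{theorem}\label{thm:gamma}
Let $\mu\to-\infty$ and $|\mu|=o(n^{1/3})$, fix $r\geq1$, and let $V$ be the
number of contradictory variables of $F$. Conditionally on $\ex\CC(F)=r$, the
variable $|\mu|n^{-1/3}V$ converges in distribution to the Gamma law with
density $x^{3r-1}e^{-x}/\Gamma(3r)$. The same holds if we also condition on the
kernel being cubic.
\end{theorem}

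\begin{proof}
By Remark~\ref{rem:conditional}, it suffices to condition on $\KK(F)\cong M$ for
a fixed cubic contradictory kernel $M$ of excess $r$. Choose uniformly one of
the $|\Aut M|$ placements that produce $\CC(F)$, and let $\boldsymbol L$ be its
vector of lengths. The term of~\eqref{eq:upper} with index $\boldsymbol\ell$
gives
\[
 \PP(\KK(F)\cong M,\ \boldsymbol L=\boldsymbol\ell)
 \leq w(M)\prod_{i=1}^{3r}\eps\lambda^{\ell_i}.
\]
Since $\PP(\KK(F)\cong M)\sim w(M)$, the conditional law of $\boldsymbol L$ is
at most $1+o(1)$ times the law of $3r$ independent geometric variables,
uniformly in $\boldsymbol\ell$. The two laws are thus at total variation
distance $o(1)$. Each geometric variable, multiplied by $\eps$, converges to a
standard exponential variable, and $V=2r+\sum_iL_i$.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}

Minimally unsatisfiable 2-SAT formulae exist with every positive
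excess~\cite{AK}, so an inclusion-exclusion over them involves infinitely many
shapes. The proof above avoids this because a handle need not create a
contradiction. It only has to be present whenever the component is larger than
$H$, and to be easy to count.

Only~\eqref{eq:contain} was used about $F$, so the results also hold when each
clause is present independently with probability $p$. On the other hand, the
union bound needs $\delta$ to be small, and it does not describe the interior of
the window, for which see~\cite{Rav}. We have also not treated the results
of~\cite{Dov} on the spine or on higher-order terms.

\begin{problem}
Can the handles that actually enlarge the contradictory component be counted
precisely enough to give an elementary derivation of the next term
in~\eqref{eq:a}, for every fixed $r$?
\end{problem}

\end{document}
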